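# Undecidable Stability under Local Acceptance: A Decentralized Trust-Region Method on Strongly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang proved convergence of a gradient-tracked trust-region method with local acceptance under a stability condition on the accepted steps of all rounds, and left its verification on broader heterogeneous problems open. We show that no algorithm can do this in general. Our examples use exact arithmetic, perfect mixing, constant scalar models, fixed algorithm parameters, and rational strongly convex quadratics with average $\|x\|^2/2$. To each Turing machine we assign such a problem, with dimension and number of agents independent of the machine. If the machine never halts, the method converges from every start, and Wang's condition holds with explicit constants for all starts outside one hyperplane. If it halts, the method diverges geometrically from all starts outside that hyperplane. For a second family, convergence from every start is $\Pi^0_3$-complete. Hence no condition consisting of a finite certificate and a decidable test for each round is both necessary and sufficient. This family also contains globally convergent problems on which, from almost every start, the best combined residual decays more slowly than any prescribed computable rate.

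**Keywords:** Decentralized optimization · Trust-region method · Local rejection · Undecidability · Lower bounds

**Mathematics Subject Classification:** 90C30 · 90C60 · 03D35

## 1 Introduction

Suppose that $n$ agents minimize

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

and that only agent $i$ knows $f_i$. In the method of Wang [15], each agent builds a trust-region trial from its gradient tracker and decides alone whether to keep it. Theorem 4.3 of [15] gives convergence and an $\mathcal O(\epsilon^{-2})$ bound, provided the accepted steps satisfy a uniform stability condition.

This condition concerns the whole trajectory, and [15] verifies it in two ways. Proposition 4.4 there uses small steps and bounds valid for all possible decisions. Proposition 4.6 follows the actual decisions on a scalar quadratic family and succeeds where the coarse bounds fail. Efficient verification for wider classes of heterogeneous problems is listed as open.

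We ask how far the second approach can be extended, and whether a refined condition could characterize convergence. Both aims meet an obstruction on quadratic problems with perfect mixing, because the local ratio tests can carry out an arbitrary computation.

### 1.1 Related Work and the Gap Addressed

With fixed steps and fixed mixing, gradient tracking on quadratics is linear, so its convergence is decided by linear algebra. Semidefinite programs give guarantees over function classes [5, 12], and exact worst-case rates are derived in [14]. Sufficient conditions are also available for adaptive steps on quadratics [16] and for variable metrics [17]. The divergence examples of Hong et al. [8] concern the absence of Lipschitz gradients at the agents, whereas all our objectives are smooth and strongly convex. A classical centralized trust-region method converges on every problem considered here [6].

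Blondel et al. [2, 3] proved that global convergence is undecidable for piecewise affine and saturated linear systems. Löfberg [9] recently proved undecidability of global stability for constrained linear model predictive control. These are the closest results in form, but they allow the system matrices to be designed. Here the update is prescribed, and we choose only positive definite Hessians, scalar models and initial radii.

Among learning algorithms, online gradient descent can encode polynomial-space computations through its sequence of losses [4], and replicator dynamics in matrix games are Turing complete [1]. We know of no earlier undecidability result for the convergence of a decentralized method on strongly convex quadratics.

We use Minsky's counter machines [10] and the familiar encoding of a counter by a power of a fixed number, as in [7]. Our agents that alternate between acceptance and rejection were suggested by [15, Proposition 4.6].

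### 1.2 Contributions and Scope

We make three contributions, all within the class of Assumption 2.1.

1. Theorem 4.1 shows that no algorithm separates problems satisfying Wang's condition from almost every start from problems diverging from almost every start. The problems differ only in rank-one terms of three Hessians.

2. Theorem 4.3(a) gives a family on which convergence from every start is $\Pi^0_3$-complete. Corollary 4.4 excludes every exact convergence criterion based on a finite certificate and decidable tests for individual rounds.

3. Theorem 4.3(b,c) shows that global convergence implies no computable rate for the combined residual. In particular, the $\mathcal O(\epsilon^{-2})$ bound does not extend to all globally convergent problems, even with constants depending on the problem and the start.

The input of the computation is not placed in the starting point. The first four rounds project every start onto one line determined by the problem. This is why the results concern global convergence.

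The constructions need exact arithmetic and exactly tuned data, and $n,d$ are fixed but large. While the simulation runs, the iterate equals the minimizer at odd rounds and the tracking error is nonzero. The best-iterate lower bound therefore concerns the combined residual of [15], not stationarity alone. Our results are consistent with Wang's theorem and leave room for useful sufficient tests on subclasses.

Section 2 specializes the method, Section 3 builds the simulation, and Section 4 proves the lower bounds.

### 1.3 Notation

The matrices $X^k,Y^k\in\mathbb R^{n\times d}$ have the iterates and trackers as rows. Bars denote averages over agents, and $J=\mathbf 1\mathbf 1^{\mathsf T}/n$. The combined residual $R_k\ge0$ is defined by

$$R_k^2=\|\nabla f(\bar x^k)\|^2+\frac1n\sum_i\|x_i^k-\bar x^k\|^2+\frac1n\sum_i\|y_i^k-\bar y^k\|^2 .$$

A run *converges* if $R_k\to0$. We write $a_k\asymp b_k$ if each sequence is at most a constant multiple of the other.

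A set of integers is $\Pi^0_3$ if it is defined by a formula $\forall\exists\forall P$ with $P$ decidable, and $\Sigma^0_2$ if it is defined by a formula $\exists\forall P$. We use two standard facts [11]. The halting set is computably enumerable but its complement is not, and a $\Pi^0_3$-complete set is not $\Sigma^0_2$.

## 2 The Iteration on Quadratic Problems

**Assumption 2.1 (Instances).** *The objectives are $f_i(x)=\frac12x^{\mathsf T}H_ix$, with rational symmetric matrices satisfying*

$$2^{-12}I\preceq H_i\preceq\tfrac{39}{20}I,\qquad \frac1n\sum_iH_i=I .$$

*The models are $B_i^k=b_iI$ with rational $b_i\in[2^{-12},1]$. The initial radius factors $\delta_i^0\in(0,\delta_{\max}]$ are rational, the mixing matrix is $J$, and*

$$\alpha=1,\qquad(\eta_1,\eta_2)=(\tfrac1{10},\tfrac34),\qquad(\gamma_{\rm inc},\gamma_{\rm dec},\delta_{\max})=(8,\tfrac18,2^{12}).$$

An *instance* is the finite list $(H_i,b_i,\delta_i^0)_i$. A *start* is any $X^0\in\mathbb R^{n\times d}$, with $y_i^0=H_ix_i^0$. Multiplying objectives and models by $2^{11}$ and dividing all radius factors by $2^{11}$ leaves $X^k$ unchanged and makes the cap equal to $2$. Up to this scaling, the displayed parameters are those of [15, Proposition 4.6].

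**The local test.** Agent $i$ minimizes $(y_i^k)^{\mathsf T}p+\frac12b_i\|p\|^2$ subject to $\|p\|\le\delta_i^k\|y_i^k\|$. The solution is $p=-\tau_i^ky_i^k$, where

$$\tau_i^k=\min\{\delta_i^k,1/b_i\}.$$

The corrected actual reduction of [15] equals $-(y_i^k)^{\mathsf T}p-\frac12p^{\mathsf T}H_ip$. For $y_i^k\ne0$, its ratio to the predicted reduction is

$$\rho_i^k=\frac{2-\tau_i^kq_i^k}{2-\tau_i^kb_i},\qquad q_i^k=\frac{(y_i^k)^{\mathsf T}H_iy_i^k}{\|y_i^k\|^2}. \tag{2}$$

There are three outcomes.

- If $\rho_i^k<1/10$, the trial is rejected and $\delta_i^{k+1}=\delta_i^k/8$.
- If $1/10\le\rho_i^k<3/4$, it is accepted and $\delta_i^{k+1}=\delta_i^k$.
- If $\rho_i^k\ge3/4$ or $y_i^k=0$, it is accepted as *very successful* and $\delta_i^{k+1}=\min\{8\delta_i^k,\delta_{\max}\}$.

Put $s_i^k=\tau_i^k$ on acceptance and $s_i^k=0$ on rejection. Algorithm 1 of [15] then reads

$$x_i^{k+1}=\bar x^k-\frac1n\sum_{i'}s_{i'}^ky_{i'}^k,\qquad y_i^{k+1}=\bar y^k+H_i(x_i^{k+1}-x_i^k). \tag{3}$$

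**Lemma 2.2 (Acceptance and the mean recursion).** *A trial is accepted if $\tau_i^k\|H_i\|\le9/5$ and is very successful if $\tau_i^k\|H_i\|\le1/2$. For $k\ge1$ all agents hold the same point $x^k$. For $k\ge2$, with $M_k=n^{-1}\sum_is_i^kH_i$,*

$$y_i^k=H_ix^k+(I-H_i)x^{k-1},\qquad x^{k+1}=(I-M_k)x^k+(M_k-\bar s^kI)x^{k-1}, \tag{4}$$

$$R_k^2=\|x^k\|^2+\frac1n\sum_i\|(H_i-I)(x^k-x^{k-1})\|^2. \tag{5}$$

*Proof.* The denominator in (2) lies in $[1,2)$, which gives the first claim. Averaging (3) shows by induction that $\bar y^k=n^{-1}\sum_iH_ix_i^k$. This equals $x^k$ for $k\ge1$. Substitution in (3) and in the definition of $R_k$ gives (4) and (5). □

**The stability condition.** The accepted inverse blocks of [15] are $s_i^kI$, also at zero trackers under the multiplier convention there. The contraction factor is $\beta=0$, so the Schur bound $\sigma_A$ drops out of the stability inequalities and can be taken to be $\delta_{\max}$. We use $L=39/20$, and the heterogeneity modulus is given by $\kappa_f^2=\|n^{-1}\sum_i(H_i-I)^2\|$.

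Conditions (38)–(39) of [15] then ask for constants $\Gamma_A,\omega>0$ and $\chi_A\ge0$ such that

$$\bar s^k\le\Gamma_A,\qquad\frac1n\sum_i(s_i^k-\bar s^k)^2\le\chi_A^2\,\bar s^k\qquad\text{for all }k, \tag{6}$$

$$\omega L<1,\qquad\Big(1-\frac{L\Gamma_A}2\Big)(1-\omega L)>\kappa_f\sqrt{\Gamma_A}\,\max\{\omega L\sqrt{\Gamma_A},\chi_A\}. \tag{7}$$

## 3 Simulation by Local Rejections

Two rounds will perform one step of a machine. The first sends the iterate to zero. In the second, a group of agents recognizes the current configuration from its trackers and rejects. The omitted steps produce the next configuration.

### 3.1 Counter Machines and Their Encoding

A counter machine has finitely many states and finitely many counters with values in $\{0,1,2,\dots\}$. Each state tests one counter and has two *rules*, one for a zero value and one for a positive value. A rule $j$ specifies the next state, a change of $-1$, $0$ or $1$ in each counter, and an output $\operatorname{out}(j)\in\{-1,0,1\}$. It may decrease only a counter that it has tested as positive. Exactly one rule *applies* to each configuration $C=(p,z)$, where $p$ is the state and $z$ lists the counters.

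We use Minsky's simulation theorem [10], applied to a universal Turing machine, in the following form. There are one counter machine and configurations $C^{(m)}$, computable from $m$, such that the run from $C^{(m)}$ simulates the $m$th Turing machine on empty input, using at least one step per simulated step. We need two versions.

- In *type I*, all outputs are zero. The machine enters a distinguished halting state exactly when the simulated machine halts.
- In *type II*, the simulated machine may emit symbols $\pm1$. The counter machine outputs them in the same order and outputs zero at all other steps. It has no halting state and idles if the simulation ends.

Let $\mathcal R$ consist of a reference index $0$, the states and the counters. Set $d=40|\mathcal R|+1$. There is a *block* of 40 coordinates for each $l\in\mathcal R$, and one further coordinate $*$.

Given a rational $\zeta\in(1,2]$, encode $C=(p,z)$ by

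$$u_0=u_*=1,\qquad u_p=\zeta,\qquad u_{p'}=1\ \text{ for states }p'\ne p,\qquad u_c=\zeta^{-z_c}\ \text{ for counters }c.$$

The vector $u(C)\in\mathbb R^d$ equals $u_l$ throughout block $l$ and $u_*$ at coordinate $*$. Thus $1\le\|u(C)\|\le2\sqrt d$. Applying rule $j$ multiplies $u_l$ by $\zeta^{\Delta_{jl}}$, where $\Delta_{jl}\in\{-1,0,1\}$ depends only on $j$ and $l$.

**Lemma 3.1 (Quadratic tests for the rules).** *One can compute rationals $w_{jl}\in[-1/100,1/100]$ and $\vartheta>0$ such that, for every configuration, $\sum_{l\in\mathcal R}w_{jl}u_l^2$ is at least $\vartheta$ if rule $j$ applies and at most $-\vartheta$ otherwise.*

*Proof.* Let $j$ belong to a state $p'$ that tests counter $c$. Put $\vartheta_0=(1-\zeta^{-2})/2$ and

$$Z=u_c^2-\tfrac12(1+\zeta^{-2})u_0^2,\qquad F_j=2\Big(\frac{u_{p'}^2-u_0^2}{\zeta^2-1}-u_0^2\Big)\pm Z,$$

with the plus sign for the zero rule and the minus sign for the positive rule. We have $Z=\vartheta_0$ if $z_c=0$, and $-1<Z\le-\vartheta_0$ otherwise. The first term of $F_j$ is $0$ if $p'$ is the current state and $-2$ otherwise. Hence $F_j\ge\vartheta_0$ if $j$ applies, and $F_j\le-\vartheta_0$ otherwise. Multiply all $F_j$ by a sufficiently small positive rational. □

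### 3.2 Agents That Recognize a Rule

An agent's Hessian determines both when it rejects and what its rejection does. The next lemma separates these roles by using 40 agents with a prescribed average Hessian.

**Lemma 3.2 (Rule agents).** *Fix a rule $j$ and rationals $e_{jl}$ with $|e_{jl}|\le10^{-3}$ for $l\in\mathcal R\cup\{*\}$. Let $E_j$ be diagonal, with entry $e_{jl}$ on block $l$ and $e_{j*}$ at $*$. One can compute rational diagonal matrices $H_{j,1},\dots,H_{j,40}$ with entries in $[0.97,1.95]$ and average $I+E_j$ that have the following properties. For each $H=H_{j,r}$ and each $u=u(C)$:*

*(a) The Rayleigh quotient of $H$ at $Hu$ is less than $5/4$.*

*(b) The vector $(I-H)u$ is nonzero. The Rayleigh quotient of $H$ at this vector is greater than $19/10$ if $j$ applies to $C$, and less than $19/10$ otherwise.*

*Proof.* We will choose $\xi_l\in[0.9,0.95]$ for each $l\in\mathcal R$. Put

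$$o_l=\frac{40e_{jl}-\xi_l}{39}\in[-0.026,-0.022].$$

On block $l$, let $H_{j,r}$ have entry $1+\xi_l$ in position $r$ and $1+o_l$ in the other 39 positions. At $*$ its entry is $1+e_{j*}$. The stated entry bounds and average follow.

For (a), we need $u^{\mathsf T}H^2(H-\frac54I)u<0$. The coefficient of $u_l^2$ for $l\in\mathcal R$ is at most

$$1.95^2\cdot0.7-39\cdot0.974^2\cdot0.272<0,$$

and the coefficient of $u_*^2$ is also negative.

For (b), use $u_*=u_0$ to write

$$u^{\mathsf T}(H-I)^2\big(H-\tfrac{19}{10}I\big)u=\sum_{l\in\mathcal R}\psi_l(\xi_l)u_l^2. \tag{8}$$

Here $\psi_l(\xi_l)=\xi_l^2(\xi_l-0.9)+39o_l^2(o_l-0.9)$, except that $\psi_0$ also contains the term $e_{j*}^2(e_{j*}-0.9)$, of modulus at most $10^{-6}$. These polynomials do not depend on $r$. At the endpoints,

$$\psi_l(0.9)\le-39\cdot0.022^2\cdot0.9+10^{-6}<-0.01,$$

$$\psi_l(0.95)\ge0.95^2\cdot0.05-39\cdot0.026^2\cdot0.926-10^{-6}>0.01 .$$

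Bisection therefore gives rational $\xi_l$ with $|\psi_l(\xi_l)-w_{jl}|<\vartheta/(4|\mathcal R|)$. Since $u_l^2\le4$, Lemma 3.1 shows that (8) is positive if $j$ applies and negative otherwise. This proves (b). □

### 3.3 The Two Families of Instances

Let the machine have $N$ rules, and set

$$n_0=80N+3,\qquad n=\begin{cases}1000n_0&\text{in type I},\\12n_0&\text{in type II},\end{cases}\qquad\zeta=1+\frac1{100n}.$$

For $l\in\mathcal R\cup\{*\}$ define

$$\begin{aligned}
&\text{type I:}&&\bar\mu=0,&&\mu_{jl}=\zeta^{\Delta_{jl}}/(50n),\\
&\text{type II:}&&\bar\mu=-1,&&\mu_{jl}=-\zeta^{\Delta_{jl}+\operatorname{out}(j)}.
\end{aligned} \tag{9}$$

For the two rules of the halting state in type I, set instead $\mu_{jl}=0$ for $l\in\mathcal R$ and $\mu_{j*}=1/(50n)$. In all cases $|\mu_{jl}-\bar\mu|\le1/(25n)$. We may thus apply Lemma 3.2 with

$$e_{jl}=\frac n{40}(\bar\mu-\mu_{jl}). \tag{10}$$

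For input $m$, put $v=u(C^{(m)})$ and $P=vv^{\mathsf T}/\|v\|^2$. Let $H_{\rm a}$ be diagonal, with entry $5/4$ on all blocks and $2^{-12}$ at $*$. Finally, let

$$\theta=\frac{80N+73}{64n_0}\in\Big(0,\frac1{32}\Big).$$

Table 1 defines the instances $\mathcal I_m^{\rm I}$ and $\mathcal I_m^{\rm II}$.

**Table 1.** The agents. The first five rows occur in both types and form the *core*, which has $n_0$ agents. The initial radius factors are $\delta_i^0=\hat s_i/64$.

| Class | Number | $H_i$ | $b_i$ | $\hat s_i$ |
|---|---|---|---|---|
| Rule agents for $j$ | 40 per rule | $H_{j,r}$ | $1$ | $1/64$ |
| Balancing agents for $j$ | 40 per rule | $I-E_j$ | $1$ | $1/64$ |
| Seed 1 | 1 | $I+8P/100$ | $1$ | $1/64$ |
| Seed 2 | 1 | $I-9P/100$ | $1$ | $1/8$ |
| Seed 3 | 1 | $I+P/100$ | $1$ | $1$ |
| Type I amplifiers | $n_0$ | $H_{\rm a}$ | $2^{-12}$ | $1/64$ |
| Type I partners | $2n_0$ | $(3I-H_{\rm a})/2$ | $1$ | $1/64$ |
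| Type I plain agents | $992n_0$ | $I$ | $248/249$ | $249/248$ |
| Type I starters | $4n_0$ | $I$ | $1/2$ | $253/256-\theta/4$ |
| Type II amplifiers | $2n_0$ | $I/7$ | $1/8$ | $1/8$ |
| Type II partners | $2n_0$ | $13I/7$ | $1$ | $1/8$ |
| Type II plain agents | $3n_0$ | $I$ | $3/5$ | $5/3$ |
| Type II starters | $4n_0$ | $I$ | $1/2$ | $13/8-\theta/4$ |

The matrices $H_i-I$ sum to zero over the rule and balancing agents, over the seeds, and over the amplifiers and partners. Hence Assumption 2.1 holds. Only the three seed Hessians depend on $m$.

The table also gives

$$\hat s_i\le1/b_i,\qquad\hat s_i\|H_i\|\le\tfrac95,\qquad\sum_i\hat s_i=n,\qquad\sum_i\hat s_i(H_i-I)=0. \tag{11}$$

In the third relation the core contributes $\theta n_0$. The fourth uses $8/64-9/8+1=0$ for the seeds.

Call the balancing agents, seeds, partners, plain agents and type II amplifiers *passive*. They satisfy $\|H_i\|/b_i\le19/10$. When $\delta_i^k\ge1/b_i$, formula (2) gives $\rho_i^k=2-q_i^k/b_i\ge1/10$. Thus, once the radius factor of a passive agent reaches $1/b_i$, that agent has $s_i^k=1/b_i$ forever.

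The partners form at least $1/500$ of the agents, and all eigenvalues of their matrices $H_i-I$ have modulus at least $1/8$. Also $\|H_i-I\|\le1$ for every agent. Equation (5) therefore gives

$$R_k\asymp\|x^k\|+\|x^{k-1}\|\qquad(k\ge2). \tag{12}$$

### 3.4 Initialization and the Simulation Step

We say that round $k$ *encodes* $C$ with amplitude $a\ne0$ if $x^{k-1}=0$, $x^k=a\,u(C)$, and

$$\delta_i^k=8\hat s_i\ \text{ at starters},\qquad\delta_i^k=1\ \text{ at type I amplifiers},\qquad\delta_i^k\ge1/b_i\ \text{ elsewhere}. \tag{13}$$

**Lemma 3.3 (Projection of every start).** *For each instance in Table 1 there is a linear hyperplane $\mathcal H\subset\mathbb R^{n\times d}$ with $\mathbf 1v^{\mathsf T}\notin\mathcal H$ and the following properties. If $X^0\in\mathcal H$, then $X^k=Y^k=0$ for all $k\ge4$. Otherwise, round $4$ encodes $C^{(m)}$. For every start,*

$$s_i^k=8^{k-2}\hat s_i\qquad(k=0,1,2).$$

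*Proof.* By (11) and Lemma 2.2, all trials of rounds $0$ and $1$ are very successful, and all trials of round $2$ are accepted. This proves the formula for $s_i^k$ and shows that $x^2$ is a linear function of $X^0$. Define

$$\mathcal H=\{X^0:v^{\mathsf T}x^2=0\}.$$

For $X^0=\mathbf 1v^{\mathsf T}$, equations (3) and (11) give $x^1=\frac{63}{64}v$ and $x^2=\frac78x^1$. Thus $\mathcal H$ is a hyperplane that does not contain this start.

By (11), $M_2=I$ and $\bar s^2=1$. Hence (4) gives $x^3=0$ for every start.

Every agent with $\hat s_i\le1/8$ is very successful at round $2$. At round $3$, the agents with $\hat s_i=1/64$ therefore use $\tau_i^3=1/8$ and are again very successful. Seeds 2 and 3 and the type II amplifiers and partners use $\tau_i^3=1$ and accept. The type II amplifiers do so very successfully. Plain agents and starters have $y_i^3=x^3=0$.

Only the seeds fail to cancel in (4), so

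$$x^4=\frac1n\sum_is_i^3(H_i-I)x^2=\frac{1-9+1}{100n}Px^2=-\frac{7\,v^{\mathsf T}x^2}{100n\|v\|^2}\,v .$$

If $X^0\in\mathcal H$, then $x^3=x^4=0$, and the state is zero from round $4$ on.

Otherwise $x^4$ is a nonzero multiple of $u(C^{(m)})$. The decisions just listed give (13) for all agents except the starters. A starter has $y_i^2=x^2\ne0$ and

$$\rho_i^2=\frac{2-\hat s_i}{2-\hat s_i/2}<\frac34,$$

because $\hat s_i>4/5$. Hence $\delta_i^3=\hat s_i$, and its zero tracker at round $3$ gives $\delta_i^4=8\hat s_i$. □

**Lemma 3.4 (One machine step).** *Suppose that round $k\ge4$ encodes $C$, and let $j$ be the rule that applies to $C$. Then $x^{k+1}=0$, and $x^{k+2}$ is obtained from $x^k$ by multiplying block $l$ by $\mu_{jl}$ and coordinate $*$ by $\mu_{j*}$. Condition (13) holds at round $k+2$. In type I, all agents other than the plain ones have $s_i^k,s_i^{k+1}\le1$.*

*Proof.* Write $x^k=au$. At round $k$ the trackers are $aH_iu$. If $x^{k+1}=0$, the trackers at round $k+1$ are $a(I-H_i)u$.

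Consider first a type I amplifier. The reference block and the block of the current state contribute at least $80$ to $\|u\|^2$. In each of the vectors $H_{\rm a}u$ and $(I-H_{\rm a})u$, the blocks therefore have total squared norm at least $5$, while the squared $*$ coordinate is at most $1$. The Rayleigh quotient of $H_{\rm a}$ at either vector lies in $[1,5/4]$. With radius factor $1$, the ratio (2) lies in $[3/8,0.51]$. Such a trial is accepted and the factor remains $1$.

At round $k$, each rule agent has $\tau_i^k=1$ and $\rho_i^k=2-q_i^k>3/4$ by Lemma 3.2(a). Hence $\delta_i^{k+1}\ge8$. Each starter has $\tau_i^k=2$ and $\rho_i^k=0$, so it rejects and its factor becomes $\hat s_i$. Passive agents have $s_i^k=1/b_i$. In types I and II, respectively,

$$M_k=\frac{1+3+996}{1000}I=I,\qquad M_k=\frac{1+16/7+26/7+5}{12}I=I.$$

Thus $x^{k+1}=0$.

At round $k+1$, Lemma 3.2(b) shows that the 40 agents of rule $j$ reject and all other rule agents accept. All their factors remain at least $1$. The starters have zero trackers, so $s_i^{k+1}=\hat s_i$ and their factors return to $8\hat s_i$. This proves (13) at round $k+2$ and the bounds in type I.

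Finally, (4) gives

$$x^{k+2}=\frac1n\sum_is_i^{k+1}(H_i-I)\,x^k.$$

The core contributes $-40E_j/n$ to the matrix on the right. The amplifiers and partners contribute zero in type I. In type II they contribute

$$\tfrac1{12}\big(-2\cdot8\cdot\tfrac67+2\cdot\tfrac67\big)I=-I.$$

The other agents have $H_i=I$. The matrix is therefore $\bar\mu I-40E_j/n$, whose diagonal entries are $\mu_{jl}$ by (10). □

Let $C_\nu$ be the configuration after $\nu$ machine steps from $C^{(m)}$, and let $S_\nu$ be the sum of the first $\nu$ outputs.

**Proposition 3.5 (Simulation from almost every start).** *Let $X^0\notin\mathcal H$. Then round $4+2\nu$ encodes $C_\nu$. This holds for all $\nu$ in type II, and up to and including the first visit to the halting state in type I. For these $\nu$ and $k\in\{4+2\nu,5+2\nu\}$,*

$$R_k\asymp(50n)^{-\nu}\ \text{ in type I},\qquad R_k\asymp\zeta^{S_\nu}\ \text{ in type II}. \tag{14}$$

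*The constants may depend on the instance and the start.*

*Proof.* Apply Lemma 3.3 and then Lemma 3.4 inductively. By (9), each step multiplies the amplitude by $1/(50n)$ in type I and by $-\zeta^{\operatorname{out}(j)}$ in type II. Now use (12) and $1\le\|u(C_\nu)\|\le2\sqrt d$. □

## 4 Limits on Stability Tests and Convergence Rates

### 4.1 Verification of the Stability Condition

**Theorem 4.1 (Stability and divergence cannot be separated).** *The instances $\mathcal I_m^{\rm I}$ satisfy Assumption 2.1, are computable from $m$, and differ only in rank-one terms of three Hessians. Let $\mathcal H$ be the hyperplane of Lemma 3.3 for $\mathcal I_m^{\rm I}$.*

*(a) If the $m$th Turing machine never halts, then $R_k\to0$ geometrically from every start. For every start outside $\mathcal H$, conditions (6)–(7) hold with*

$$(\Gamma_A,\chi_A,\omega)=\Big(\frac{251}{250},\frac1{10},\frac1{25}\Big). \tag{15}$$

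*(b) If it halts, then for every start outside $\mathcal H$ there is $c>0$ such that $R_k\ge c\,(1.99)^k$ and $\bar s^k>4$ for all large $k$.*

*In particular, convergence from every start is undecidable under Assumption 2.1.*

*Proof.* (a) Convergence follows from Lemma 3.3 and (14). Let $X^0\notin\mathcal H$ and $k\ge2$. The plain agents form a fraction $0.992$ of the network and have $s_i^k=249/248$. All other agents have $s_i^k\in[0,1]$, by the proof of Lemma 3.3 and by Lemma 3.4. Hence $0.996\le\bar s^k\le1.004$, and

$$\frac1n\sum_i(s_i^k-\bar s^k)^2\le\frac1n\sum_i\Big(s_i^k-\frac{249}{248}\Big)^2\le0.008\Big(\frac{249}{248}\Big)^2<\frac{\bar s^k}{100}.$$

The steps of rounds $0$ and $1$ are those of round $2$ multiplied by $1/64$ and $1/8$. Thus (6) holds at every round.

Only $4n_0$ agents can have $H_i\ne I$, so $\kappa_f\le\sqrt{0.004}<1/15$. Moreover, $\omega L=0.078$ and $\omega L\sqrt{\Gamma_A}<\chi_A$. The left side of the second inequality in (7) is $0.0211\cdot0.922>0.019$, and its right side is less than $0.007$. This proves (7).

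(b) By Proposition 3.5, some round $K-2$ encodes a configuration in the halting state. Lemma 3.4 shows that $x^{K-1}=0$, that $x^K$ is a nonzero multiple of the unit vector $\mathbf e_*$ of coordinate $*$, and that (13) holds at round $K$.

We claim that all later iterates are multiples of $\mathbf e_*$. As long as this holds, every agent with a diagonal Hessian has a tracker on the same line. The rule agents then have $q_i^k\le1.001$ or a zero tracker, so they accept with step $1$. The rest of the core is passive, and the core Hessians sum to $n_0I$. Hence $M_k$ is diagonal, and (4) proves the claim by induction.

On this line the amplifier models are exact, so all amplifier trials are very successful. Their common step at round $k\ge K$ is

$$\sigma_k=\min\{8^{k-K},2^{12}\}.$$

Write $x^k=\phi_k\mathbf e_*$, and let $\sigma_k'\in[0,2]$ be the average accepted step of the starters. Equation (4) becomes

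$$\phi_{k+1}=-\frac{2^{-12}(\sigma_k-1)+4\sigma_k'}{1000}\,\phi_k-G_k\phi_{k-1},\qquad G_k=\frac{(\sigma_k-1)(1-2^{-12})}{1000}.$$

The coefficient of $\phi_k$ has modulus at most $0.009$. Since $\phi_K\ne0$ and $G_k>0$ for $k>K$, the quantity $V_k=|\phi_k|+2|\phi_{k-1}|$ is positive for all $k\ge K$.

For $k\ge K+4$ we have $G_k>4$, so

$$V_{k+1}\ge4|\phi_{k-1}|+(2-0.009)|\phi_k|\ge1.99\,V_k .$$

Together with (12), this proves the growth bound. At these rounds the amplifiers alone contribute $4.096$ to $\bar s^k$. □

Call a set of instances *verifiable* if it is computably enumerable. This covers every property established by a finite certificate that an algorithm can check, with no limit on certificate length or running time.

**Corollary 4.2 (Incompleteness of verification).**

*(a) Let $\mathcal S$ be a verifiable set of instances, each of which converges from a set of starts of positive measure. Then, for infinitely many $m$, the instance $\mathcal I_m^{\rm I}$ is not in $\mathcal S$, although it converges from every start and satisfies (6)–(7) with the constants (15) from almost every start.*

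*(b) For the runs of $\mathcal I_m^{\rm I}$ from $\mathbf 1v^{\mathsf T}$, there is no computable $T(m)$ such that validity of (6) with the constants (15) up to round $T(m)$ always implies validity at all rounds.*

*Proof.* The set $\{m:\mathcal I_m^{\rm I}\in\mathcal S\}$ is computably enumerable. By Theorem 4.1(b) it contains only nonhalting indices. If it omitted only finitely many of them, the complement of the halting set would be computably enumerable. Theorem 4.1(a) now gives (a).

The runs in (b) can be computed exactly in rational arithmetic. By Theorem 4.1, the bounds hold at all rounds exactly when the machine never halts. A computable $T$ would therefore decide halting. □

### 4.2 Exact Criteria and Iteration Complexity

Theorem 4.1 leaves open whether some other condition on all rounds could be necessary and sufficient, even if it could not be verified. The second family excludes this as well.

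**Theorem 4.3 (Complexity and speed of convergence).** *The instances $\mathcal I_m^{\rm II}$ satisfy Assumption 2.1, are computable from $m$, and differ only in rank-one terms of three Hessians. Let $\mathcal H$ be the hyperplane of Lemma 3.3 for the instance in question.*

*(a) The set of $m$ for which the method converges from every start is $\Pi^0_3$-complete. For all other $m$, it converges from no start outside $\mathcal H$.*

*(b) For every computable $\Phi:\mathbb N\to\mathbb N$ there is an $m$ for which the method converges from every start, while every start outside $\mathcal H$ satisfies*

$$\min_{0\le k\le\Phi(j)}R_k>1/j\qquad\text{for all sufficiently large }j.$$

*(c) There is an $m$ for which the method converges from every start, while no start outside $\mathcal H$ admits a computable $\Phi$ with $R_k\le1/j$ for all $j\ge1$ and $k\ge\Phi(j)$.*

*Proof.* Runs from $\mathcal H$ converge. By (14), every other run converges if and only if $S_\nu\to-\infty$. Since $S_\nu$ is computable from $m$ and $\nu$, this is a $\Pi^0_3$ property of $m$.

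All three parts use the following program. Let $\ell_1,\ell_2,\dots$ be a computable sequence of nonnegative integers, let $\ell_0=0$, and let $T$ be computable. At stage $r\ge1$, the program computes $\ell_r$ and remains silent for more than $T(r)$ steps. It then emits symbols that move the output sum monotonically from $-\ell_{r-1}$ to $-\ell_r$. Its index $m$ is computable from programs for $\ell$ and $T$, and

$$S_\nu\to-\infty\iff\ell_r\to\infty .$$

Here $S_\nu\le0$ and $\zeta\le2$. For each start outside $\mathcal H$, (14) thus gives a rational $c>0$ such that

$$R_k\ge c\,2^{S_\nu}\qquad(k\in\{4+2\nu,5+2\nu\}). \tag{16}$$

(a) Consider a set $\{e:\forall\ell\,\exists a\,\forall b\ Q(e,\ell,a,b)\}$ with $Q$ decidable. Given $e$, run one search for each $\ell$. The search starts with $a=0$ and tests $b=0,1,\dots$. Whenever $Q$ fails, it *signals*, increases $a$ by one, and restarts at $b=0$. It signals finitely often exactly when $\exists a\,\forall b\ Q(e,\ell,a,b)$ holds.

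At stage $r$, advance each search $\ell\le r$ by one test. Let $\ell_r$ be the least index that signals, or $r$ if none does. Then $\ell_r\to\infty$ exactly when every search signals finitely often. Taking $T=0$ reduces the given $\Pi^0_3$ set to convergence from every start.

(b) Take $\ell_r=r$ and $T(r)=\max_{j\le4^r}\Phi(j)$. The method converges from every start. Fix a start outside $\mathcal H$. The residuals $R_0,\dots,R_3$ are positive, because a zero residual forces $X^k=Y^k=0$ from then on. They therefore exceed $1/j$ for large $j$.

Suppose that $j\ge\max\{2,c^{-2}\}$ and $R_k\le1/j$ for some $k\in\{4+2\nu,5+2\nu\}$. Put $r=-S_\nu$. By (16), $2^r\ge cj$, so $4^r\ge j$ and $r\ge1$. The symbol of stage $r$ has already been emitted, and hence

$$k>\nu>T(r)\ge\Phi(j).$$

(c) Let $(\ell_r)_{r\ge1}$ enumerate the halting set without repetition, and take $T=0$. Then $\ell_r\to\infty$, so the method converges from every start. Stage $r$ ends at a machine step $\nu_r\ge r$ with $S_{\nu_r}=-\ell_r$.

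Suppose that a start outside $\mathcal H$ admits a computable $\Phi$ as in the statement. Given $\ell$, choose an integer $j>2^\ell/c$. If $\ell=\ell_r$, then (16) gives $R_{4+2\nu_r}>1/j$, and so $r<\Phi(j)$. Inspecting the first $\Phi(j)$ terms of the enumeration would decide whether $\ell$ is in the halting set, a contradiction. □

A *roundwise criterion* is a condition of the following form: there is a finite certificate $w$ such that, for every $k$, a decidable test of the instance, $w$ and $k$ succeeds.

For a given rational start, (6)–(7) is of this form, since the strict inequalities (7) allow rational constants. A certificate may also contain a window length, a number of initial rounds to ignore, or a piecewise polynomial Lyapunov function with rational data. The test may even quantify over all real starts. Indeed, the first $k$ rounds depend semialgebraically on $X^0$, so polynomial inequalities in these rounds can be decided by Tarski's theorem [13].

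**Corollary 4.4 (No exact roundwise criterion).** *Under Assumption 2.1, no roundwise criterion is necessary and sufficient for convergence from every start. The same holds for convergence from a rational start supplied with the instance.*

*Proof.* Such a criterion would make the set in Theorem 4.3(a) a $\Sigma^0_2$ set, contrary to its $\Pi^0_3$-completeness. For the second claim, supply the start $\mathbf 1v^{\mathsf T}\notin\mathcal H$. □

**Remark 4.5 (Other networks).** Take $n'$ copies of an instance and mix with $W'\otimes J$, where $W'$ is an $n'\times n'$ doubly stochastic matrix that contracts disagreement. For example, $W'$ may have equal weights on a cycle with self-loops. If all agents start at one common point, every copy follows (3). For common starts, the conclusions on convergence, divergence and rates therefore also hold on arbitrarily large networks of bounded degree.

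## 5 Conclusions

In exact arithmetic, independent ratio tests can simulate a universal machine while minimizing $\|x\|^2/2$ with perfect mixing and strongly convex local objectives. Every sound verification procedure therefore misses problems on which Wang's stability condition holds from almost every start. No roundwise refinement of that condition characterizes convergence, and global convergence alone carries no computable rate for the combined residual.

It remains open how few agents and coordinates these phenomena require. Our proofs also do not cover instances whose behavior persists under all small perturbations of the Hessians, and verification may be possible for that class.
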